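# The cost of not knowing the number of structural changes: from supervised to unsupervised detection in piecewise exchangeable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much it helps to know the number of changepoints when the data are exchangeable within segments. Our procedure takes an arbitrary algorithm that locates a specified number of changepoints and uses it, as a black box, to estimate that number. It splices held-out observations into the data with hidden random shifts and reports how many of the shifts the algorithm can recover. For every algorithm and every piecewise exchangeable law, the estimate exceeds the true number by $s$ or more with probability at most $\alpha^s$. Suppose that the algorithm, given the true number, errs by less than $r$ with high probability even after up to a fraction $\varepsilon$ of each segment is deleted. Then the true number is recovered with probability close to $1-\alpha$ or more, provided that the shortest segment is at least a constant times $\varepsilon^{-2}r\log(3/\alpha)$. This condition involves neither the sample size nor the number of changepoints. Consequently, in model classes that have growing segments and are stable under such deletions, supervised and unsupervised consistency have the same threshold, including the constant. A second version, whose error bound is a sum over the changepoints, needs only order $r\log(3/\alpha)$ spare observations per segment, and this order cannot be improved. As an application, we obtain a maximum mean discrepancy procedure for independent functional data that uses no penalty or threshold.

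## 1 Introduction

A changepoint analysis has to decide how many changes have occurred and where they are. The second task only requires comparing candidate positions with one another. The first requires deciding how large a discrepancy can be produced by noise. It is usually handled by a penalty (Yao, 1988), a threshold (Fryzlewicz, 2014) or a sequence of tests (Matteson and James, 2014), and each of these has to be analyzed anew for each model and statistic.

Chakrabarty, Chakraborty and De (2025) organize their study of functional data around this distinction. They give three algorithms based on the maximum mean discrepancy (MMD). These treat the *supervised* scenario, where the number $K_0$ of changepoints is specified, the *semi-supervised* scenario, where bounds on it are given, and the *unsupervised* scenario, where nothing is known. They prove consistency of the whole estimated set only in the supervised scenario. A similar gap appears for kernel least squares. Garreau and Arlot (2018) recover $K_0$ for bounded kernels using a penalty whose admissible range depends on $K_0$, while their finite-variance theorem takes $K_0$ as known. It is natural to ask whether the unsupervised problem is really harder.

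Two lines of work are closest to this question. The first selects $K_0$ by cross-validation on the odd and even observations (Zou, Wang and Li, 2020). Pein and Shah (2021) prove its consistency for a general estimator in a mean-change model. They assume Bernstein-type tails, impose conditions on the estimator at incorrect values of $K$, and require $K_0(\log K_0)^2=o(\log\log n)$.

The second line constructs lower confidence bounds for $K_0$ (Frick, Munk and Sieling, 2014; Fryzlewicz, 2024). For independent exchangeable segments, Hore and Ramdas (2026) show that distribution-free upper bounds are trivial. They also show that every distribution-free lower bound arises by maximizing a permutation $p$-value over changepoint configurations, for some score function. To our knowledge, no earlier result guarantees that such a bound *equals* $K_0$ using only the localization accuracy of an arbitrary algorithm.

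We prove such a guarantee. Throughout, the observations take values in any measurable space and are exchangeable within segments. Our contributions are as follows.

1. We convert any supervised algorithm into an unsupervised one that satisfies $\mathbb P(\widehat K\ge K_0+s)\le\alpha^s$ in finite samples (Theorem 3.1).
2. If the algorithm is accurate at the single value $K=K_0$, and remains so on slightly shortened segments, the conversion recovers $K_0$ (Theorems 3.2 and 3.3). Its output then coincides with the supervised output on the full data.
3. For a bounded number of changepoints and localization error $r$, order $r\log(3/\alpha)$ spare observations per segment suffice. We prove that this order is necessary already for one changepoint (Theorem 4.1).
4. For classes that have growing segments and are stable under deletion of observations, the three scenarios have exactly the same consistency threshold, with no restriction on $K_0$ (Theorem 5.1). One procedure can also match every member of a countable family of algorithms, up to error probability $\alpha$ (Theorem 5.2).
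5. For independent data we obtain a penalty-free MMD procedure. It avoids the factors of $K_0$ in the bounded-kernel guarantee of Garreau and Arlot (2018), and for fixed distributions it also estimates $K_0$ under finite variance (Theorem 6.1).

Several ingredients have precedents. Challenging an untrusted algorithm to guess a hidden random choice is the idea behind the graph non-isomorphism protocol of Goldreich, Micali and Wigderson (1991) and behind classifier two-sample tests (Lopez-Paz and Oquab, 2017). Requiring all candidates to pass is an intersection-union argument (Berger, 1982). Rounding an estimate to limit its dependence on the data is used in replicable learning (Impagliazzo et al., 2022). Our main new device is a periodic splicing scheme, which lets the algorithm reuse almost all of the data however many changepoints there are.

Section 2 sets up the problem and explains the idea in an oracle setting. Section 3 gives the procedure and its guarantees, and Section 4 gives the lower bound. Section 5 compares the three scenarios. Section 6 treats functional data, and Section 7 concludes. All proofs are in the Supplementary Material at the end.

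## 2 An Oracle Analysis Using Hidden Shifts

Let $Z=(Z_1,\dots,Z_n)$ be the data and let $0=\tau_0<\tau_1<\dots<\tau_{K_0}<\tau_{K_0+1}=n$. Intervals denote sets of integers. The segments are $S_j=(\tau_{j-1},\tau_j]$, with lengths $n_j$. Put $\Delta_j=\min(n_j,n_{j+1})$ and $\Delta=\min_j n_j$.

**Assumption 1.** The law of $Z$ is invariant under every permutation of the indices that maps each $S_j$ onto itself.

This holds if the observations are independent and have a common distribution $F_j$ on each $S_j$.

A *supervised algorithm* $\mathcal A$ is a measurable rule that receives a sequence $z$ of any length $N$ and an integer $K\ge1$. It returns positions $1\le\mathcal A_1(z,K)\le\dots\le\mathcal A_K(z,K)\le N$. Algorithm DESC-S of Chakrabarty et al. (2025) and least squares with a prescribed number of segments are examples.

For a list $V$ of distinct indices, let $Z_V$ be the corresponding sequence of observations, and let $\tau_j(V)$ be the number of entries of $V$ that are at most $\tau_j$.

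**Definition 2.1.** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-thinning* is an increasing list $V$ with $|V\cap S_j|\ge(1-\varepsilon)n_j$ for all $j$. Write $e_j(V)=|\mathcal A_j(Z_V,K_0)-\tau_j(V)|$. For an integer $r\ge1$, define
$$
\eta(r)=\max_V\mathbb P\Big(\max_j e_j(V)\ge r\Big),\qquad \eta_j(r)=\max_V\mathbb P\big(e_j(V)\ge r\big),
$$
where $V$ ranges over the non-random $\varepsilon$-thinnings.

For piecewise i.i.d. data, $Z_V$ is a sample from the same distributions with slightly shorter segments. Any localization bound that is uniform over the segment lengths therefore bounds $\eta(r)$. Some uniformity is needed, since for a single configuration an algorithm could be exact without looking at the data.

Suppose that an oracle supplies a position $x$ and two pools of unused observations, one from just left of $x$ and one from just right of it. Draw a digit $U$ uniformly from $\{0,\dots,15\}$. At $x$, insert $U\ell$ observations from the left pool followed by $(15-U)\ell$ from the right pool.

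If $x$ is a changepoint, the new sequence changes at $x+U\ell$, and an algorithm with error below $\ell/2$ reveals $U$. If both pools come from one segment, the law of the new sequence does not depend on $U$, and no algorithm can guess $U$ with probability above $1/16$. Thus $K_0$ is the number of independent hidden shifts that an accurate algorithm can recover.

Without the oracle, the positions must be estimated by $\mathcal A$ itself. The spliced sequence then depends on the data through these estimates, so the guarantee for $\mathcal A$ no longer applies to it. Using disjoint halves of the data for the two runs would repair this, but would lose a factor of two in sample size. Rounding the estimates to a grid leaves a few possibilities per changepoint, and hence exponentially many in all.

We overcome this in two ways. The *global* version splices at every point of a periodic grid, whether or not a change has been estimated there. The *local* version splices at one rounded estimate at a time.

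## 3 Multiple Changepoint Detection: Unsupervised Scenario

Fix $\alpha,\varepsilon\in(0,1)$ and set
$$
q=\lceil4/\varepsilon\rceil,\qquad M=\lceil\log_2(3/\alpha)\rceil .
$$
Note that $5\le q\le5/\varepsilon$. The multiples of $q$ are held out, and $T$ denotes the increasing list of the other indices.

A *probe* has a center $x$, a unit $\ell$ and a half-width $w$, all positive integers. With $v=30qM\ell$, its *left flank*, *right flank* and *window* are, respectively,
$$
(x-w-v,\;x-w],\qquad (x+w,\;x+w+v],\qquad (x-w-v,\;x+w+v].
$$
The left flank contains exactly $15M\ell$ even multiples of $q$, and the right flank contains exactly $15M\ell$ odd multiples of $q$. Divide each of these two sets into $M$ consecutive *groups* of size $15\ell$.

For each round $m=1,\dots,M$, the probe has a digit $U$ that is uniform on $\{0,\dots,15\}$. Its *insert* in that round consists of the first $U\ell$ indices of the $m$-th left group, followed by the first $(15-U)\ell$ indices of the $m$-th right group. Digits are drawn in advance for all possible probes and rounds, independently of each other and of the data.

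---

**Algorithm HSV: Hidden Shift Validation (global version HSV-G, local version HSV-L)**

**Input:** The data, an algorithm $\mathcal A$, and $\alpha,\varepsilon$. HSV-G also takes a cap $\Lambda\in\{1,2,4,\dots,\infty\}$, which is $\infty$ unless stated otherwise.

For each $K=1,\dots,n-1$, carry out the following steps.

1. Let $t_j$ be the $\mathcal A_j(Z_T,K)$-th entry of $T$. We call $(t_1,\dots,t_K)$ the *pilot*. Put $t_0=0$, $t_{K+1}=n$, $D_j=\min(t_j-t_{j-1},\,t_{j+1}-t_j)$ and $D=\min_jD_j$.

2. Construct probes and lists as follows. Reject $K$ if a required power of two $1,2,4,\dots$ does not exist.

   *HSV-G.* Let $\ell$ be the largest power of two with $\ell\le\Lambda$ and $240q^2M\ell\le D$. Use all probes with unit $\ell$, half-width $w=v$ and center $iv$, for an integer $i$, whose windows lie in $(0,n]$. Divide them into $4q$ *classes* according to $i \bmod 4q$. For each class and round, form a list from $T$ by replacing the entries in each window of that class by the corresponding insert. Probe $j$ is the one whose center is nearest to $t_j$, with ties broken to the left.

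   *HSV-L.* Let $\ell_j$ be the largest power of two with $64qM\ell_j\le D_j$. Probe $j$ has unit $\ell_j$, half-width $w=2\ell_j$ and center $x=\ell_j\lfloor t_j/\ell_j\rfloor$. For each $j$ and round, form a list from $T$ by replacing the entries in $(x-w,x+w]$ by the insert of probe $j$.

3. For each $j$ and round, let $V$ be the list containing the insert of probe $j$, and let $p$ be the number of entries before that insert. With $U$ and $\ell$ the digit and unit of this probe, record a *hit* if
$$|\mathcal A_j(Z_V,K)-p-U\ell|<\ell/2 .$$

4. Accept $K$ if each of the probes $1,\dots,K$ has at least $M/2$ hits.

**Output:** The largest accepted value $\widehat K$ (zero if there is none), the windows $I_1,\dots,I_{\widehat K}$ of its probes, and the estimates $\widehat\tau_j=\mathcal A_j(Z,\widehat K)$.

---

The procedure touches the observations only through $\mathcal A$. HSV-G calls $\mathcal A$ at most $n(4qM+1)$ times, and HSV-L calls it at most $n(nM+1)$ times. The first result holds however badly $\mathcal A$ behaves.

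**Theorem 3.1.** *Under Assumption 1, for every supervised algorithm and either version of HSV, the following hold.*

*(a) $\mathbb P(\widehat K\ge K_0+s)\le\alpha^s$ for every integer $s\ge1$.*

*(b) With probability at least $1-\alpha$, either $\widehat K<K_0$, or $\widehat K=K_0$ and $\tau_j\in I_j$ for all $j$.*

No correction is needed for trying all values of $K$. The value $K_0+s$ can be accepted only if $s$ probes that contain no changepoint all pass, and these probabilities form a geometric series.

The next theorem is our main result.

**Theorem 3.2.** *Let $K_0\ge1$, and let $r\ge1$ be an integer such that $2r\le\Lambda$ and*
$$\Delta\ge1280\,q^2M\,r .$$
*With probability at least $1-17q\,\eta(r)$, HSV-G accepts $K_0$ with windows of length at most $\min(\Delta/q,\,120qM\Lambda)$. Hence, under Assumption 1,*
$$\mathbb P(\widehat K=K_0)\ge1-\alpha-17q\,\eta(r).$$

Neither $n$ nor $K_0$ appears in the condition or in the bound. Nothing is assumed about $\mathcal A$ when $K\ne K_0$. In particular, it need not be "faithful" in the sense of Chakrabarty et al. (2025). On the event $\widehat K=K_0$, the estimates are exactly those that $\mathcal A$ would compute from the full data if it were told $K_0$.

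The local version allows a different accuracy at each changepoint, and its condition is linear in $q$. In exchange, its error bound is a sum over the changepoints.

**Theorem 3.3.** *Suppose that Assumption 1 holds and $K_0\ge1$. Let $r_1,\dots,r_{K_0}$ be positive integers with*
$$\Delta_j\ge400\,qM\,r_j\quad\text{for all } j .$$
*Then HSV-L accepts $K_0$ with probability at least $1-13\sum_j\eta_j(r_j)$, and*
$$\mathbb P(\widehat K=K_0)\ge1-\alpha-13\sum_j\eta_j(r_j).$$

The condition holds if $\varepsilon\Delta_j\ge2000Mr_j$. Thus the number of observations that $\mathcal A$ can spare, in the shorter segment next to $\tau_j$, need only be of order $r_j\log(3/\alpha)$.

**Remark 1.** The first claim of Theorem 3.2 makes no assumption on the law of $Z$, and the proof of Theorem 3.1 uses only permutations that fix $\tau_1,\dots,\tau_{K_0}$. This allows weak dependence.

Cut a piecewise stationary series into $n$ stretches of length $b+g$, and let $Z_i$ consist of the first $b$ observations of the $i$-th stretch. Suppose that the changes fall in distinct stretches $\tau_1<\dots<\tau_{K_0}<n$. If $\beta(g)$ is the $\beta$-mixing coefficient of the whole series at gap $g$, then the law of $Z$ is within total variation distance $n\beta(g)$ of the product of its marginals (Yu, 1994). That product law is invariant under the permutations used in the proof. Theorems 3.1 and 3.2 therefore hold for the blocks, with $n\beta(g)$ added to the error probabilities.

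Some restriction on dependence is unavoidable. For general stationary ergodic segments, consistent supervised estimation is possible (Khaleghi and Ryabko, 2016), but the number of changes cannot be estimated consistently (see Ryabko, 2019).

## 4 A Lower Bound: AMOC Setup

We next show that order $r\log(1/\alpha)$ spare observations are needed, even with at most one changepoint (AMOC). The bound applies to every estimator, including those that know the model and do not use $\mathcal A$ as a black box.

**Theorem 4.1.** *Let $\eta_0\in(0,1)$, let $1\le r\le b\le\Delta/2$ with $r,b,\Delta$ integers, and put $\varepsilon=b/\Delta$. There are a finite sample space, a law satisfying Assumption 1 with $K_0=1$ and $n_1=n_2=\Delta$, and a supervised algorithm with $\eta(r)\le\eta_0$, for which the following holds. If a possibly randomized estimator $\widetilde K$ is positive with probability at most $\alpha$ under every i.i.d. law on this space, then under the constructed law*
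$$\mathbb P(\widetilde K\ge1)\le\alpha\,2^{5000\,b/(\eta_0r)} .$$

Take $\eta_0=1/100$. Theorem 3.3 detects the change with probability at least $0.87$ whenever $b\ge2000Mr$. In the model of Theorem 4.1, detection with probability $1/2$ requires $b\ge c\,r\log_2(1/(2\alpha))$ for an absolute constant $c>0$. The two bounds match up to a constant for $\alpha\le1/4$. The case $b<r$ is vacuous, because the constant output $\Delta$ then has error below $r$ whatever the law.

**Remark 2.** The first segment in this construction is exchangeable but not i.i.d. When $\varepsilon$ is fixed, an i.i.d. example gives the same order. Consider a change from $N(0,1)$ to $N(\kappa,1)$ with $\kappa^2=8/(\eta_0r)$. By inequality (S2) below, the maximum likelihood estimator with known means has $\eta(r)\le\eta_0$. By the Neyman–Pearson lemma, power $1/2$ at level $\alpha<1/2$ requires $\Delta\ge\eta_0rz_\alpha^2/8$, where $z_\alpha$ is the upper normal quantile.

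## 5 Supervised, Semi-Supervised and Unsupervised Scenarios Compared

A *model* is a law together with a partition satisfying Assumption 1. Let $\mathcal P_\nu$, $\nu=1,2,\dots$, be classes of models, and let $\mathcal P_\nu^\varepsilon$ consist of all their $\varepsilon$-thinnings. A sequence of procedures is *consistent* over $\mathcal P_\nu$ if, for every $\delta>0$,
$$
R_\nu(\delta):=\sup_{\mathcal P_\nu}\mathbb P\Big(\widehat K\ne K_0\ \text{ or }\ \max_j|\widehat\tau_j-\tau_j|>\delta\Delta\Big)\longrightarrow0 .
$$
A supervised procedure is given $K_0$ and sets $\widehat K=K_0$. We say that the classes have *growing segments* if $\inf_{\mathcal P_\nu}\Delta\to\infty$.

**Theorem 5.1.** *(a) Let $\mathcal P_\nu$ have growing segments. Suppose that supervised algorithms $\mathcal A^\nu$ are consistent over $\mathcal P_\nu^\varepsilon$ for some fixed $\varepsilon\in(0,1)$. Then HSV-G at a fixed level $\alpha$ satisfies $\limsup_\nu R_\nu(\delta)\le\alpha$ for every $\delta>0$. If the levels $\alpha_\nu$ tend to zero slowly enough, HSV-G is consistent over $\mathcal P_\nu$.*

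*(b) Let $\mathcal P_\nu(c)$, $c>0$, be classes that decrease in $c$, have growing segments for each $c$, and satisfy*
$$\mathcal P_\nu(c)^\varepsilon\subseteq\mathcal P_\nu\big((1-\varepsilon)c\big)\quad\text{for all }\varepsilon\in(0,1).$$
*Let $c_S$ and $c_U$ be the infima of the values of $c$ for which consistent supervised and unsupervised procedures exist, respectively. Then $c_S=c_U$.*

For example, take any families $\mathcal F_\nu$ of distributions, any bounded discrepancy $d$, and any $a_\nu\to\infty$. Part (b) applies to the piecewise i.i.d. models of length at most $\nu$ with $F_j\in\mathcal F_\nu$, $\Delta\ge ca_\nu$ and $\Delta\, d(F_j,F_{j+1})\ge ca_\nu$ for all $j$.

An unsupervised procedure can ignore bounds on $K_0$, and a semi-supervised procedure becomes supervised when both bounds are set to $K_0$. The semi-supervised threshold therefore lies between $c_S$ and $c_U$, and all three coincide. A scheme that gave $\mathcal A$ only half of the data would yield only $c_U\le2c_S$ by this argument.

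Since Theorem 3.1 does not require $\mathcal A$ to be any good, the choice of algorithm can also be left to the data. The weighting below is in the spirit of universal search (Levin, 1973). Take a countable list of triples $(\mathcal A^{(s)},\varepsilon_s,\Lambda_s)$ with positive weights $\pi_s$ summing to at most one. Run HSV-G for member $s$ at level $\alpha\pi_s$. Report the largest of the resulting estimates, together with the windows of a member that attains it with the shortest windows. Only finitely many members need to be run, since no value is accepted when $240q^2M>n$.

**Theorem 5.2.** *Suppose that Assumption 1 holds.*

*(a) Let member $s$, with constants $q_s,M_s$ and error probability $\eta^{(s)}(r)$, satisfy the conditions of Theorem 3.2 at level $\alpha\pi_s$. With probability at least $1-\alpha-17q_s\eta^{(s)}(r)$, the combined procedure returns $K_0$, and*
$$\tau_j\in I_j,\qquad |I_j|\le\min(\Delta/q_s,\;120q_sM_s\Lambda_s)\qquad\text{for all }j .$$

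*(b) For every countable family of supervised algorithms and every $\alpha\in(0,1)$, there is one unsupervised procedure with the following property. If $\mathcal P_\nu$ has growing segments and some fixed member of the family is consistent over $\mathcal P_\nu^\varepsilon$ for some $\varepsilon\in(0,1)$, then $\limsup_\nu R_\nu(\delta)\le\alpha$ for every $\delta>0$.*

For functional data, the family may contain MMD methods with every rational bandwidth and principal component methods of every dimension.

## 6 Application to Functional Data Using MMD

Let the observations be independent, with distribution $F_j$ on $S_j$. Let $k$ be a measurable positive semi-definite kernel with a separable reproducing kernel Hilbert space, and suppose that $\mathbb E\sqrt{k(Z_i,Z_i)}<\infty$. Write $d$ for the squared MMD and assume that $\kappa_j^2=d(F_j,F_{j+1})>0$ for all $j$. With $\xi_i=k(Z_i,\cdot)-\mathbb Ek(Z_i,\cdot)$, define the noise level
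$$
\omega=\max_j\ \max_{\text{intervals }J\subseteq S_j}|J|^{-1/2}\Big\|\sum_{i\in J}\xi_i\Big\| .
$$

By Section 3, we only need a supervised algorithm. For an interval $J=(t-h,t+h]$ of the input, with $t,h$ integers, let
$$Q(J)=\big\{h\,d\big(\widehat P_{(t-h,t]},\widehat P_{(t,t+h]}\big)\big\}^{1/2},$$
where $\widehat P$ denotes an empirical distribution. Given $\lambda\ge0$, repeatedly select an interval with $Q(J)>\lambda$ that has the smallest right endpoint among those lying to the right of all earlier selections. Given $K$, the algorithm $\mathcal A^{\rm MMD}$ uses the least $\lambda$ for which at most $K$ intervals are selected. It returns their right endpoints, padded with the input length if there are fewer than $K$.

**Theorem 6.1.** *Run HSV-L with $\mathcal A^{\rm MMD}$ and $\varepsilon=1/2$.*

*(a) Let $\sigma>0$ satisfy $\Delta_j\ge3200M(2+16\sigma^2/\kappa_j^2)$ for all $j$. With probability at least $1-\alpha-14K_0\,\mathbb P(\omega>\sigma)$,*
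$$\widehat K=K_0\qquad\text{and}\qquad|\widehat\tau_j-\tau_j|\le1+16\sigma^2/\kappa_j^2\quad\text{for all }j .$$

*(b) If $k(z,z)\le1$ for all $z$, then $\mathbb P(\omega>1+\sqrt{8\log n})\le n^{-2}$.*

*(c) Let $K_0$ and the $F_j$ be fixed, with $\mathbb Ek(Z_i,Z_i)<\infty$ and $\liminf\Delta/n>0$. Then, for every $\delta>0$,*
$$\liminf_{n\to\infty}\mathbb P\Big(\widehat K=K_0,\ \max_j|\widehat\tau_j-\tau_j|\le\delta n\Big)\ge1-\alpha .$$

The number $\sigma$ appears only in the analysis. For a bounded kernel and fixed $\alpha$, the condition is $\kappa_j^2\Delta_j\ge C\log n$ and the error is $O(\kappa_j^{-2}\log n)$. With $\kappa=\min_j\kappa_j$, Theorem 3.1 of Garreau and Arlot (2018) requires $\kappa^2\Delta$ to be at least of order $K_0^2\log n$, and gives an error of order $K_0\kappa^{-2}\log n$. Rates like ours, with sharper logarithms, are known for scalar mean changes with a known sub-Gaussian noise level (Verzelen et al., 2023). The point here is that no noise level has to be known or estimated.

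## 7 Concluding Remarks

For piecewise exchangeable data, an algorithm that locates a known number of changepoints accurately, and can spare a small part of each segment, can also count them. To establish unsupervised consistency in a new model, it is therefore enough to prove a supervised localization bound that is uniform over nearby segment lengths.

The results have three limitations. First, the constants are large and have not been optimized, and we make no claim about performance at moderate sample sizes. Second, $\widehat K$ is only a lower confidence bound when $\mathcal A$ is inaccurate, as it must be in view of Hore and Ramdas (2026). Third, we do not know whether one procedure can combine the condition of Theorem 3.3 with an error bound that, like that of Theorem 3.2, involves only the joint error probability.

## Supplementary Material: Proofs of Mathematical Results

### Proof of Theorem 3.1

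Put $\theta=2^{-M}\le\alpha/3$. Fix $K$ and a possible value $t$ of the pilot for which Step 2 does not reject. The probes are determined by $t$.

*The windows and groups are disjoint.* In HSV-G, the window $I_j$ of probe $j$ lies in $(t_j-5v/2,\,t_j+5v/2]$, and $8qv\le D$. In HSV-L it lies in $(t_j-32qM\ell_j,\,t_j+32qM\ell_j]$, because $3+30qM\le32qM$. In both cases
$$I_j\subseteq(t_j-D_j/2,\;t_j+D_j/2].$$
So $I_1,\dots,I_K$ are disjoint, ordered, and contained in $(0,n]$.

All groups of all the probes in use are pairwise disjoint and disjoint from $T$. For HSV-L this follows from the disjointness of the windows. For HSV-G, distinct probes have disjoint left flanks and disjoint right flanks. Moreover, left groups contain only even multiples of $q$, and right groups only odd multiples.

*The digits of empty probes are hidden.* Call probe $j\le K$ *empty* if $I_j$ contains none of $\tau_1,\dots,\tau_{K_0}$. Its window then lies in one segment. Let $\mathcal N$ be the set of empty probes. Since the windows are disjoint, $|\mathcal N|\ge K-K_0$.

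Fix the digits of all probes outside $\mathcal N$. Let $u=(u_{j,m})_{j\in\mathcal N,\,m\le M}$ be a value of the remaining digits, and write $V(u)$ for the resulting version of a list $V$. Let $G_{j,m}$ be the union of the $m$-th left and right groups of probe $j$. For any digit, the insert is a list of $15\ell$ distinct elements of $G_{j,m}$. Hence some permutation of $G_{j,m}$ maps the insert with digit $0$, entry by entry, to the insert with digit $u_{j,m}$.

Let $\pi_u$ be the product of these permutations over $j\in\mathcal N$ and $m\le M$. It preserves every segment. It fixes every element of $T$, the changepoints $\tau_1,\dots,\tau_{K_0}$, and every entry of the other inserts. It therefore maps $V(0)$ to $V(u)$ for all lists $V$ simultaneously. By Assumption 1, the joint law of $Z_T$ and all the sequences $Z_{V(u)}$ does not depend on $u$.

The event that the pilot equals $t$ is determined by $Z_T$. Thus, conditionally on this event and on all outputs of $\mathcal A$ in Step 3, the digits of the empty probes are still independent and uniform.

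*Counting hits.* The offsets $p$ do not depend on the digits, since the length of an insert does not. Each output is within distance less than $\ell/2$ of at most one of the sixteen points $p+U\ell$. So the hits of the empty probes are conditionally independent, each with probability at most $1/16$. An empty probe therefore has at least $M/2$ hits with conditional probability at most $2^M16^{-M/2}=\theta$. Consequently
$$
\mathbb P(K\text{ is accepted}\mid\text{pilot}=t)\le\theta^{|\mathcal N|}.\tag{S1}
$$

Summing (S1) over $K\ge K_0+s$ gives
$$\mathbb P(\widehat K\ge K_0+s)\le\frac{\theta^s}{1-\theta}\le\frac{\alpha^s}{2},$$
which proves (a). Also by (S1), the probability that $K_0$ is accepted while one of its probes is empty is at most $\theta$. If none is empty, then the $K_0$ disjoint ordered windows each contain a changepoint, so $\tau_j\in I_j$ for all $j$. Since $\alpha/2+\theta\le\alpha$, this proves (b). ∎

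### Proof of Theorem 3.2

We begin with two facts that are also used in the next proof. First, if $n_j\ge q$ for all $j$, then $|S_j\setminus T|\le n_j/q+1\le2n_j/q$, so $T$ is an $\varepsilon$-thinning. Second, consecutive entries of $T$ differ by at most $2$, and its $\tau_j(T)$-th entry is $\tau_j$ or $\tau_j-1$. Hence $e_j(T)<r$ implies $|t_j-\tau_j|<2r$.

*The pilot.* Take $K=K_0$ and let $E$ be the event $\max_je_j(T)<r$. Then $\mathbb P(E^c)\le\eta(r)$. On $E$ we have $|D-\Delta|\le4r$, so
$$3\Delta/4\le D\le5\Delta/4,\qquad \frac{D}{240q^2M}\ge4r .$$
The ratio of the two bounds on $D$ is less than $2$. So on $E$ the unit $\ell$ exists and belongs to a non-random set $\mathcal L$ of at most two powers of two. Every $\ell\in\mathcal L$ satisfies $\ell\ge2r$, $\ell\le\Lambda$ and $4qv\le\Delta$. In particular, the window length $4v$ is at most $\min(\Delta/q,\,120qM\Lambda)$.

*The lists.* Fix $\ell\in\mathcal L$, a class and a round. The corresponding list $V$ is defined without reference to the pilot, and depends only on the digits. It is increasing, because each insert is increasing and lies in the window that it replaces.

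The windows of the class cover at most $4v$ of any $4qv$ consecutive indices. They therefore cover at most $n_j/q+4v\le2n_j/q$ indices of $S_j$. Together with the held-out indices, $V$ omits at most $4n_j/q\le\varepsilon n_j$ indices of $S_j$. So $V$ is an $\varepsilon$-thinning for every value of the digits.

Say that the round *fails* if $\max_je_j(V)\ge r$. The digits are independent of the data, so this has probability at most $\eta(r)$. By Markov's inequality, more than $M/2$ rounds fail with probability at most $2\eta(r)$. There are at most $8q$ pairs of a unit in $\mathcal L$ and a class. Hence, outside an event of probability $(16q+1)\eta(r)\le17q\,\eta(r)$, the event $E$ occurs and every such pair has at least $M/2$ rounds that do not fail.

*The hits.* On $E$, the center $x$ of probe $j$ satisfies $|x-\tau_j|\le v/2+2r\le v=w$. So all indices of its left flank are at most $\tau_j$, and all indices of its right flank exceed $\tau_j$. The list containing its insert is increasing, and therefore $\tau_j(V)=p+U\ell$. In a round that does not fail we have $e_j(V)<r\le\ell/2$, which is a hit. Thus $K_0$ is accepted. The last claim follows from Theorem 3.1(a). ∎

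### Proof of Theorem 3.3

Take $K=K_0$ and let $E$ be the event that $e_j(T)<r_j$ for all $j$. Then $\mathbb P(E^c)\le\sum_j\eta_j(r_j)$. On $E$ we have $|t_j-\tau_j|<2r_j\le\Delta_j/8$. Every pilot segment therefore has length within $n_j/4$ of $n_j$, and so
$$3\Delta_j/4\le D_j\le5\Delta_j/4,\qquad\frac{D_j}{64qM}\ge4r_j .$$
Thus $\ell_j$ exists and takes at most two values $\ell$. Each satisfies $\ell\ge2r_j$ and $64qM\ell\le5\Delta_j/4$. Given $\ell$, the center is a multiple of $\ell$ lying strictly between $\tau_j-2\ell$ and $\tau_j+\ell$, which leaves at most three choices. So on $E$, probe $j$ belongs to a non-random family of at most six probes.

Fix a member of this family, a round and a digit. We have $x-w<\tau_j<x+w$. Every point of the window is within $(4+30qM)\ell\le32qM\ell<\Delta_j$ of $\tau_j$. Hence the left flank lies in $S_j$ and the right flank lies in $S_{j+1}$. The list $V$ therefore runs through the segments in order, and $\tau_j(V)=p+U\ell$.

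Apart from held-out indices, $V$ omits at most $4\ell\le\Delta_j/q$ indices, all in $S_j\cup S_{j+1}$. Its increasing rearrangement is thus an $\varepsilon$-thinning. The rearrangement moves indices only within segments, so by Assumption 1 it does not alter the law of $Z_V$. Since $r_j\le\ell/2$, the round is a hit with probability at least $1-\eta_j(r_j)$.

By Markov's inequality, this probe has fewer than $M/2$ hits with probability at most $2\eta_j(r_j)$. Summing over the six probes and over $j$, and adding $\mathbb P(E^c)$, shows that $K_0$ is rejected with probability at most $13\sum_j\eta_j(r_j)$. Theorem 3.1(a) completes the proof. ∎

### Proof of Theorem 4.1

If $Y_1,\dots,Y_N$ are exchangeable with mean $\mu$ and finite variance, their running averages $\overline Y_h$ form a reverse martingale. Doob's inequality gives
$$
\mathbb P\Big(\max_{r\le h\le N}|\overline Y_h-\mu|\ge y\Big)\le\operatorname{Var}(\overline Y_r)/y^2 .\tag{S2}
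$$

*The law.* Put $\rho=1/(4b)$ and $B=\lceil4752b/(\eta_0r)\rceil\le5000b/(\eta_0r)$. The sample space is $\{0,1\}^B$, and we view the data as a matrix with $2\Delta$ rows and $B$ columns. Under $\mathbb P_0$, all entries are independent Bernoulli$(\rho)$. Let $H$ be the event that every column has an even sum over the first $\Delta$ rows, and let $\mathbb P=\mathbb P_0(\cdot\mid H)$. Then $\mathbb P$ satisfies Assumption 1 with $\tau_1=\Delta$, and its columns are independent.

A sum of $N$ independent Bernoulli$(\rho)$ variables is odd with probability $g_N=\{1-(1-2\rho)^N\}/2$. This increases in $N$, is at most $1/2$, and satisfies $g_b\ge(1-e^{-1/2})/2>1/6$. In particular $\mathbb P_0(H)\ge2^{-B}$. The rows are i.i.d. under $\mathbb P_0$, so
$$\mathbb P(\widetilde K\ge1)\le2^B\,\mathbb P_0(\widetilde K\ge1)\le\alpha2^B .$$

*The algorithm.* Let $C$ be the set of columns whose sum over the first $\Delta-b$ rows of the input is odd, and let $s=|C|$. If $s>0$, let $Y_i$ be $b/s$ times the sum of row $i$ over the columns in $C$. Return a maximizer $\widehat t\in[\Delta-b,\Delta]$ of
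$$\sum_{\Delta-b<i\le t}(Y_i-1/2).$$
The output is arbitrary if $s=0$, if $K\neq1$, or if the input has fewer than $\Delta$ rows.

*Its accuracy.* By Assumption 1, we may suppose that a thinning keeps the first $m_1$ rows of $S_1$ and the first $m_2$ rows of $S_2$, where $m_1,m_2\in[\Delta-b,\Delta]$. The input then has at least $\Delta$ rows. The columns belong to $C$ independently, each with probability $g_{\Delta-b}\,g_b/(1-g_\Delta)\ge1/36$. Chebyshev's inequality gives $\mathbb P(s<B/72)\le144/B$.

Condition on the first $\Delta-b$ rows, and suppose that $s\ge B/72$. The columns remain independent. For a column in $C$, the last $b$ entries of $S_1$ are independent Bernoulli$(\rho)$ variables conditioned on having an odd sum. They are exchangeable and their sum is at least one, so each has mean at least $1/b$. The sum of any $r$ of them has second moment at most
$$(r\rho+r^2\rho^2)/g_b\le2r/b .$$
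In $S_2$, each entry has mean $1/(4b)$, and a sum of $r$ entries of a column has variance at most $r\rho\le2r/b$.

It follows that the $Y_i$ with $\Delta-b<i\le m_1$ are exchangeable with mean at least $1$, and those with $m_1<i\le\Delta$ are i.i.d. with mean $1/4$. On either side, an average of $r$ of them has variance at most $2b/(sr)$.

If $\widehat t\le m_1-r$, then for some $h\ge r$ the last $h$ of the $Y_i$ before the change have average at most $1/2$. If $\widehat t\ge m_1+r$, then for some $h\ge r$ the first $h$ after the change have average at least $1/2$. By (S2) with $y=1/4$, each of these events has conditional probability at most $32b/(sr)$. Therefore
$$
\mathbb P(|\widehat t-m_1|\ge r)\le\frac{144}{B}+\frac{64\cdot72\,b}{Br}\le\frac{4752\,b}{Br}\le\eta_0 .\qquad∎
$$

### Proof of Theorem 5.1

(a) Models with $K_0=0$ are covered by Theorem 3.1. For the others, note that thinning does not increase the shortest segment length. By consistency over $\mathcal P_\nu^\varepsilon$, there is a sequence $\delta_\nu\to0$ such that, with $r=\lfloor\delta_\nu\Delta\rfloor+1$, we have $\sup_{\mathcal P_\nu}\eta(r)\to0$. Since the segments grow, $\delta_\nu'=\sup_{\mathcal P_\nu}r/\Delta\to0$.

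Take any levels with $\delta_\nu'\log(3/\alpha_\nu)\to0$. These include a fixed level, and all levels that tend to zero slowly enough. For large $\nu$, the condition of Theorem 3.2 holds throughout $\mathcal P_\nu$. The full sample is itself an $\varepsilon$-thinning. Hence, once $\delta_\nu'\le\delta$,
$$R_\nu(\delta)\le\alpha_\nu+(17q+1)\sup_{\mathcal P_\nu}\eta(r),$$
which gives both claims.

(b) A supervised procedure can use the output of an unsupervised one whenever that output has $K_0$ points, so $c_S\le c_U$. If $c>c_S$, choose $\varepsilon$ with $(1-\varepsilon)c>c_S$. Since the classes decrease in $c$, there is a consistent supervised procedure over $\mathcal P_\nu((1-\varepsilon)c)\supseteq\mathcal P_\nu(c)^\varepsilon$. Part (a) gives $c_U\le c$. ∎

### Proof of Theorem 5.2

(a) Apply Theorem 3.1(b) to each member and take a union bound. With probability at least $1-\alpha$, no member overestimates $K_0$, and every member that returns $K_0$ has $\tau_j\in I_j$ for all $j$. By Theorem 3.2, outside an event of probability $17q_s\eta^{(s)}(r)$, member $s$ accepts $K_0$ with windows of at most the stated length. On the intersection of these events the largest estimate is $K_0$, and the selected windows are no longer than those of member $s$.

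(b) List all triples consisting of an algorithm of the family, a value in $\{1/2,1/3,\dots\}$ and $\Lambda=\infty$, with any positive weights summing to one. Estimate $\tau_j$ by the center of $I_j$. Models with $K_0=0$ are covered by the union bound in (a).

Given $\delta$, consider the member that uses the consistent algorithm and a value $\varepsilon'\le\min(\varepsilon,\delta)$. Every $\varepsilon'$-thinning is an $\varepsilon$-thinning, and the level of this member is fixed. As in the proof of Theorem 5.1, it meets the conditions of (a) for large $\nu$, with an error probability that tends to zero uniformly. Its windows have length at most $\varepsilon'\Delta\le\delta\Delta$, and the claim follows from (a). ∎

### Proof of Theorem 6.1

(a) The case $K_0=0$ follows from Theorem 3.1, so let $K_0\ge1$. Put $h_j=\lfloor16\sigma^2/\kappa_j^2\rfloor+1$. We show that
$$\eta_j(h_j+1)\le\mathbb P(\omega>\sigma).\tag{S3}$$
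By Assumption 1, it suffices to consider a thinning $V$ that keeps an initial part of each segment. Write $\tau_j'=\tau_j(V)$, and suppose that $\omega\le\sigma$.

Selecting by smallest right endpoint produces a largest disjoint family of intervals with $Q>\lambda$. Indeed, by induction, its $j$-th right endpoint is no larger than the $j$-th right endpoint of any such family. Let $N(\lambda)$ be the size of this family, and let $\widehat\lambda$ be the least $\lambda$ with $N(\lambda)\le K_0$. It exists because $N$ is a non-increasing, right-continuous step function that is eventually zero.

An interval inside one segment has $Q\le2\sigma$. So every interval with $Q>2\sigma$ contains some $\tau_j'$, which gives $N(2\sigma)\le K_0$ and $\widehat\lambda\le2\sigma$.

The intervals $J_j=(\tau_j'-h_j,\tau_j'+h_j]$ are disjoint, and each half lies in one segment, because $2h_j\le\Delta_j/2$. They satisfy
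$$Q(J_j)\ge\kappa_j\sqrt{h_j}-2\sigma>2\sigma\ge\widehat\lambda .$$
Hence $N(\widehat\lambda)=K_0$, and the $j$-th selected endpoint is at most $\tau_j'+h_j$. If it were at most $\tau_j'-h_j$, then the first $j$ selected intervals together with $J_j,\dots,J_{K_0}$ would form a disjoint family of size $K_0+1$, which is impossible. So $e_j(V)\le h_j$ for all $j$, and (S3) follows.

Apply Theorem 3.3 with $q=8$ and $r_j=h_j+1\le2+16\sigma^2/\kappa_j^2$. This gives $\widehat K=K_0$ outside an event of probability $\alpha+13K_0\mathbb P(\omega>\sigma)$. The argument above, applied to the full sample, gives the bound on $|\widehat\tau_j-\tau_j|$ when $\omega\le\sigma$.

(b) For an interval $J$, the norm $\|\sum_{i\in J}\xi_i\|$ has mean at most $|J|^{1/2}$, and changes by at most $2$ when one observation is changed. By McDiarmid's inequality, it exceeds $|J|^{1/2}(1+y)$ with probability at most $e^{-y^2/2}$. Take $y=\sqrt{8\log n}$ and sum over the at most $n^2$ intervals.

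(c) Fix an integer $h$. Treating intervals of length at most $h$ and more than $h$ separately gives
$$\omega^2\le h\max_i\|\xi_i\|^2+\frac4h\max_t\Big\|\sum_{i\le t}\xi_i\Big\|^2 .$$
The first maximum is $o_{\mathbb P}(n)$, because there are finitely many distributions and each has a finite second moment. The second is $O_{\mathbb P}(n)$ by Doob's inequality. Since $h$ is arbitrary, $\omega^2=o_{\mathbb P}(n)$. Choose $\sigma_n^2=o(n)$ with $\mathbb P(\omega>\sigma_n)\to0$, and apply (a). ∎
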